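# TRADING FISSION FOR QUERIES IN ACTIVE CLUSTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Active constrained clustering groups a dataset by asking an oracle whether two samples share a class. With $K$ classes, the standard guarantees cost about $K^2$ queries. We determine how much of this cost can be avoided when a class may be split into several pure clusters. We assume only that each sample belongs to the nearest of $K$ unknown prototypes, taken from a known finite set, under an arbitrary dissimilarity. For every $\Upsilon\le\sqrt K$, about $K^2/\Upsilon$ queries are necessary and sufficient to produce about $K\Upsilon$ nearly pure clusters. It follows that, on roughly balanced data, normalized mutual information (NMI) $\nu\in[0.8,1)$ costs exactly
$$K^{\,4-2/\nu+o(1)}$$
queries in the worst case. The lower bound persists, up to an arbitrarily small loss in the exponent, for linearly separable features of dimension $O(\log K)$ in which 99% of the samples have constant margin.

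## 1 INTRODUCTION

Active constrained clustering (ACC) is used when classes are too numerous for an annotator to name, as in face and person identification. The annotator sees two samples and answers must-link or cannot-link. In such applications the dependence of the query cost on the number of classes $K$ is the main concern.

Earlier work falls into three groups. **(1) Label-simulation methods** keep one representative per class and compare new samples with all of them (Basu et al., 2004; Gamlath et al., 2018). Collecting the representatives already takes order $K^2$ queries. **(2) Margin-based methods** recover well-separated clusters exactly, but their bounds remain at least quadratic in $K$ (Ashtiani et al., 2016; Bressan et al., 2021). **(3) Cluster-based methods** over-cluster the data and then merge and split clusters (Van Craenendonck et al., 2017). Active Probabilistic Clustering (APC; Anonymous) belongs to the third group and reports NMI above 0.95 on 1,469 classes with 3,920 queries.

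APC tracks two quantities besides NMI: cluster purity and the *fission rate*, which is the number of clusters per class. Its theorem concerns a single merge of two nearly pure clusters, and it relies on good features to supply such clusters. This suggests a basic question. If the features are good enough for a nearest-prototype or linear classifier to be correct, how many queries do purity and a given NMI cost?

**Our Contributions.** We *prove a tight trade-off*: the optimal number of queries is $K^2$ divided by the permitted fission rate, up to logarithmic factors, for all fission rates up to $\sqrt K$. From it we *derive the exact query exponent of NMI*. The algorithm needs no margin, balance or distributional assumption, and to our knowledge it is the first subquadratic one in this model. It has three parts.

- It extracts almost all of one class with about $K$ queries, although finding one classmate by uniform sampling already costs about $K$ (Section 3.1).
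- It extracts only about $K/\Upsilon$ classes. These rule out every candidate prototype that would take samples from many more than $\Upsilon$ classes (Section 3.2).
- It builds cells from the remaining prototypes and splits them. Each cell contains about $\Upsilon$ classes, so a label now costs about $\Upsilon$ queries (Section 3.3).

Our results concern queries only. The algorithm uses exhaustive search and is not computationally efficient.

## 2 PROTOTYPE-BASED ACTIVE CONSTRAINED CLUSTERING

**Definition 2.1 (Prototype ACC).** The learner knows a set $X$ of $N$ samples, an integer $K\ge2$, and a finite set $\mathcal V$ of candidate prototypes, with $L=\ln|\mathcal V|\ge1$. Each sample $x$ has a known strict ranking $\succ_x$ of $\mathcal V$. For a nonempty set or tuple $V$ of prototypes, $V(x)$ denotes the member that $x$ ranks first. An unknown $V^*\subseteq\mathcal V$ with $1\le|V^*|\le K$ defines the true clustering $C$. A query $(x,x')$ reveals whether $V^*(x)=V^*(x')$.

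This covers medoid clusterings in any metric space, where $L=\ln N$. It also covers nearest-centroid and multiclass linear classifiers in $\mathbb R^d$ with $B$-bit weights, where $L=O(dB)$.

**Definition 2.2 (Purity and NMI).** For a clustering $\Omega=\{w_1,\dots,w_k\}$, let
$$\mathrm{Pur}(\Omega)=\frac1N\sum_{w\in\Omega}\max_{c\in C}|w\cap c|,\qquad \mathrm{NMI}(\Omega)=\frac{2\,\mathbb I(\Omega;C)}{\mathbb H(\Omega)+\mathbb H(C)}.$$
Entropies refer to a uniformly random sample. The fission rate of $\Omega$ is $k/K$.

Algorithms may be adaptive and randomized. The notation $\tilde O$ hides factors polynomial in $L$, $\ln K$ and $1/\varepsilon$.

**Theorem 1** (Guarantee for Over-Clustering). *For every $\Upsilon\in[1,K]$ and $\varepsilon\in(0,1)$, there is an algorithm that, on every instance, makes $\tilde O(K^2/\Upsilon+K\Upsilon)$ queries and returns $\tilde O(K\Upsilon)$ clusters with expected purity at least $1-\varepsilon$.*

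The first term dominates when $\Upsilon\le\sqrt K$. To state the converse, call an instance *standard* if $L\le2\ln^2K$ and no class contains more than a $12\ln K/K$ fraction of the samples.

**Theorem 2** (Optimality of the Trade-off). *There is a constant $c_0>0$ such that the following holds for all large $K$ and all $1\le\Upsilon\le K/\ln^3K$. Any algorithm that returns at most $K\Upsilon$ clusters with expected purity at least $1/2$ on every standard instance needs a budget of at least $c_0K^2/(\Upsilon\ln^4K)$ queries.*

In particular, classifying half of the samples correctly with $K$ clusters has nearly quadratic cost. NMI behaves differently. Let $Q(K,\nu)$ be the smallest budget with which some algorithm attains expected NMI at least $\nu$ on every standard instance.

**Theorem 3** (Query Cost of NMI). *For every fixed $\nu\in[4/5,1)$,*
$$Q(K,\nu)=K^{\,4-2/\nu+o(1)}.$$
*The lower bound holds for all $\nu\in(2/3,1)$.*

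| Target NMI | 0.80 | 0.90 | 0.95 | 0.99 |
|---|---|---|---|---|
| Query exponent | 1.50 | 1.78 | 1.89 | 1.98 |

One might hope that the hard instances disappear when the features have a margin. Suppose that samples and prototypes are unit vectors, ranked by inner product. A sample $x$ has *margin* $\gamma$ if $\langle x,V^*(x)\rangle\ge\langle x,v\rangle+\gamma$ for every other $v\in V^*$.

**Theorem 4** (Persistence under a Margin). *For all $\nu\in(2/3,1)$ and $\eta,\zeta\in(0,1)$, there is $\gamma>0$ such that the following holds for infinitely many $K$. Attaining expected NMI $\nu$ requires $K^{4-2/\nu-\zeta}$ queries, even on standard instances of unit vectors in dimension $O(\log K)$ in which at least a $1-\eta$ fraction of the samples have margin $\gamma$.*

Thus a near-linear query guarantee, which APC's experiments suggest, cannot follow from separability of the features alone. All proofs are in Appendix A.

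## 3 ACTIVE PROTOTYPE ELIMINATION

The algorithm works on a sample $S$ of $n$ independent uniform draws from $X$. Repeated draws count as distinct samples, and $\mu$ is the uniform measure on $S$. We use the following parameters:
$$\delta=\frac{\varepsilon}{17},\quad J=\Big\lceil\frac K\Upsilon\Big\rceil,\quad J'=\Big\lceil\frac{JL+\ln(2/\delta)}{2\delta^2}\Big\rceil,\quad \Lambda=\Big\lceil\frac{K(L+\ln(1/\delta))}{\delta J}\Big\rceil,\quad k_0=\Big\lceil\frac K\delta\Big\rceil,$$
$$\ell=\Big\lceil\frac\Lambda\delta\ln\frac1\delta\Big\rceil,\qquad M=\Big\lceil\frac{KL+\ln(1/\delta)}\delta\Big\rceil,\qquad n=\Big\lceil\frac{(k_0+K+3k_0\ell)L+\ln(1/\delta)}{2\delta^2}\Big\rceil.$$
All draws are made with replacement. We write $v_c$ for the true prototype of class $c$.

### 3.1 CLASS EXTRACTION

Given a seed $s$, we want most of its class. A *level-$i$ region* is a set
$$R(v,U)=\{x\in S: v\succeq_x u\text{ for all }u\in U\},\qquad v\in\mathcal V,\quad U\in\mathcal V^{2^i}.$$
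A typical class lies in a level-$i$ region of mass about $2^{-i}$. Learning such a region takes about $2^i$ members of the class. Inside the previous region, each member costs about $K/2^i$ queries. Every level therefore costs about $K$.

Set $r=\lfloor\log_2K\rfloor$, $A=er/\delta$, $T=\lceil ArK\delta^{-2}(3L+\ln(r/\delta))\rceil$ and $T_0=\lceil(4A/\delta)\ln(1/\delta)\rceil$.

**Algorithm 1: Class Extraction**

1. Set $R_0=S$.
2. For $i=1,\dots,r$, query $s$ against $T$ uniform draws from $R_{i-1}$. Choose a smallest level-$i$ region containing all the must-linked draws, and let $R_i$ be its intersection with $R_{i-1}$. If $R_i$ is empty, return $\emptyset$.
3. Query $s$ against $T_0$ uniform draws from $R_r$. If none is must-linked, return $\emptyset$.
4. Otherwise *scan* $R_r$: query all its samples against $s$ and return the must-linked ones.

All calls use the same random string. The output then depends on $s$ only through its class $c$, and we denote it by $F_c$ or $F(s)$. Always $F_c\subseteq c$. Before each call, at most $K$ queries check whether the class has already been processed. If so, we reuse the output.

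**Lemma 1.** *There is a family of "regular" classes, determined by $S$ and $V^*$ and each of mass at least $\delta/K$, such that $F=\bigcup_{c\text{ regular}}F_c$ satisfies $\mathbb E\,\mu(S\setminus F)\le5\delta$. The expected cost of the scans, summed over all classes, is at most $T_0n$.*

### 3.2 PROTOTYPE TEST

Draw seeds $s_1,\dots,s_J$ uniformly from $S$ and extract their classes. Queries do not reveal the prototypes of these classes, so we consider every guess $z\in\mathcal V^J$.

A candidate $v$ *survives* $z$ if there is no $j$ and no $x\in F(s_j)$ with $v\succ_xz_j$. Under the correct guess, all true prototypes survive. A candidate that would take samples from many classes is unlikely to survive.

We next need a few survivors that nearly every sample ranks at least as high as its true prototype. The stable lotteries of Cheng et al. (2019) provide them.

**Lemma 2** (Cheng et al., 2019). *For every nonempty $\mathcal S\subseteq\mathcal V$, there is a distribution on tuples $V\in\mathcal S^{k_0}$ such that $\mathbb E\,\mu\{x:v\succ_xV(x)\}\le1/(k_0+1)$ for every $v\in\mathcal S$.*

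For each guess $z$, draw such a tuple $V_z$ from its survivors, or take any tuple if there are none. Let $\Pi_z$ partition $S$ into cells according to $V_z(x)$. Call $x$ *good* for a partition $\Pi$ if its cell $\Pi(x)$ satisfies
$$|F(x)\cap\Pi(x)|\ge\frac\delta\Lambda\,|\Pi(x)|.\tag{1}$$

Now draw $J'$ fresh seeds and extract their classes. Select a guess for which the most fresh seeds are good, and write $V$ and $\Pi$ for its tuple and partition. One extraction evaluates Eq. (1) for all guesses at once.

### 3.3 CLUSTERING UPDATE

Draw $\ell$ ordered representatives uniformly from each cell of $\Pi$. For $V'\in\mathcal V^K$, let $g_{V'}(x)$ be the first representative $u$ in the cell of $x$ with $V'(u)=V'(x)$. If there is none, let $g_{V'}(x)=\perp$. We regard $V^*$ as a $K$-tuple by repeating entries.

Evaluating $g_{V^*}(x)$ takes at most $\ell$ queries. Evaluate it on $M$ uniform draws from $S$, and choose any $\hat V\in\mathcal V^K$ such that $g_{\hat V}$ agrees with these values.

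**Algorithm 2: Active Prototype Elimination**

1. Draw $S$, and obtain $V$ and $\Pi$ by the Prototype Test. If the scans would use more than $T_0n/\delta$ queries, abort and return a single cluster.
2. Draw the representatives and obtain $\hat V$.
3. For each pair $(V(u),\hat V(u))$ attained by a representative $u$, output the cluster of all $x\in X$ with that pair.
4. Put the remaining samples in one further cluster.

## 4 LOWER BOUNDS

### 4.1 HARD INSTANCES

Let $f$ be a random function from a set $\Xi$ of size $m$ to a set $Y$ of size $Z$. Call $f$ *$(t,\rho)$-spread* if two conditions hold:

- Each $f(\xi)$ is uniform on $Y$.
- Given the values of $f$ at fewer than $t$ other points, no value of $f(\xi)$ has probability above $\rho/Z$.

Let $X=\Xi\times Y$, so $N=mZ$, and take $K\ge3Z\ln N$. Draw independent copies $f_1,\dots,f_K$, and let $G_c\subset X$ be the graph of $f_c$. Label each sample by the first graph containing it:
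$$y(x)=\min\{c:x\in G_c\}.$$
Every class has at most $m$ samples. All samples are covered except with probability $N(1-1/Z)^K\le N^{-2}$. For the analysis, an uncovered sample forms its own class.

When all samples are covered, this is a prototype instance. The candidates are the pairs $(f,c)$, where $f$ ranges over the possible functions and $c\le K$. Sample $x$ ranks them by the score
$$\tau_c\,\alpha(x,f),\qquad \tau_c=\tfrac14\big(3+e^{-c/Z}\big),\tag{2}$$
with ties broken in a fixed way. Here $\alpha(x,f)$ equals $1$ on the graph of $f$ and lies in $[0,1/2]$ elsewhere. The true prototypes are the pairs $(f_c,c)$.

### 4.2 LIMITS ON PURITY AND NMI

Discovering a graph costs about $Z$ queries and gives information about $m$ other classes. With far fewer than $Z^2/m$ queries, a learner can therefore do little better than return singletons.

**Lemma 3.** *Let $f$ be $(t,\rho)$-spread, with $t\ge3$, $\rho\ge1$ and $2\le m\le Z$. Let $0<b\le Z/(8\rho)$ and define*
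$$p=\frac{4K\rho^2}{Z^2},\qquad \beta=\frac{5mpQ}{b}+K\Big(\frac{2\rho b}{Z}\Big)^{t-1}.$$
*Every algorithm making at most $Q$ queries satisfies the following.*

*(a) If it returns at most $k$ clusters, then $\mathbb E\,\mathrm{Pur}\le\beta+(b+k)/N+\sqrt p$.*

*(b) If $p\le Z^{-2/3}$ and $a=\ln m/\ln Z$, then*
$$\mathbb E\Big(\mathrm{NMI}-\frac2{2+a}\Big)^+\le\beta+\frac1{N^2}+\frac{2b}N+\frac{2+2\ln(K/Z)}{\ln Z}.$$

Random polynomials over a prime field give Theorems 2 and 3. For Theorem 4 we use polynomials over a function field. Membership in a graph can then be tested by reading one symbol from an alphabet of constant size, which gives a constant margin.

## 5 RELATED WORK

**Queries for Center-Based Clusterings.** Ashtiani et al. (2016) use $O(K^2\log K+K\log N)$ queries when the clusters lie in separated balls. Bressan et al. (2021) allow more general margins. Both recover the clustering exactly, under margin conditions different from that of Theorem 4. The closest model is that of Gamlath et al. (2018), who treat optimal $K$-means clusterings without a quantitative margin, including finite candidate sets. They simulate each label by $O(K)$ queries. In our model, that simulation and Occam's razor (Blumer et al., 1987) give $O(K^2L/\varepsilon)$ queries. Theorem 2 shows that this dependence on $K$ is nearly optimal when fission is forbidden.

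**Cluster Adjustment.** APC and the closely related A3S (Deng et al., 2024) give sufficient conditions for a merge to improve NMI. Our question and performance measures come from them. They do not bound the total number of queries.

**Bandit Feedback.** Daniely & Helbertal (2013) prove a quadratic lower bound for multiclass linear prediction with bandit feedback. Their construction permutes the names of known groups, which creates no difficulty for clustering. Hanneke et al. (2026) characterize realizable PAC learning with bandit feedback. There the learner must name the class and cannot choose the samples.

**Techniques.** Lemma 2 is known, and Section 3.3 uses the standard Occam argument. Eliminating candidates with a small random sample is in the spirit of the container method (Kleitman & Winston, 1982). Constant-cost tests for algebraic identities are also known. Goh and Hatami obtained them for point-line incidence over number fields (see Adibelli & Tomon, 2026, Section 6), and a version based on products of codewords appears in arXiv:2612.17397. Appendix A.6 uses the same principle.

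## 6 CONCLUSION

For nearest-prototype classes, query cost and fission rate are inversely proportional up to fission $\sqrt K$. This fixes the query exponent of every NMI target in $[0.8,1)$. We have not matched the lower bound for targets between $2/3$ and $0.8$. Our upper bound also assumes a correct oracle and an exact prototype model. Whether a polynomial-time algorithm can attain the trade-off remains open.

## REFERENCES

- A. Adibelli and I. Tomon. Discrepancy of geometric incidences. arXiv:2608.28354, 2026.
- Anonymous. Active probabilistic clustering. Manuscript under double-blind review.
- H. Ashtiani, S. Kushagra, and S. Ben-David. Clustering with same-cluster queries. *NeurIPS*, 2016.
- S. Basu, A. Banerjee, and R. Mooney. Active semi-supervision for pairwise constrained clustering. *SDM*, 2004.
- A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Occam's razor. *Information Processing Letters*, 24, 1987.
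- M. Bressan, N. Cesa-Bianchi, S. Lattanzi, and A. Paudice. On margin-based cluster recovery with oracle queries. *NeurIPS*, 2021.
- Y. Cheng, Z. Jiang, K. Munagala, and K. Wang. Group fairness in committee selection. *EC*, 2019.
- A. Daniely and T. Helbertal. The price of bandit information in multiclass online classification. *COLT*, 2013.
- X. Deng et al. A3S: A general active clustering method with pairwise constraints. *ICML*, 2024.
- B. Gamlath, S. Huang, and O. Svensson. Semi-supervised algorithms for approximately optimal and accurate clustering. arXiv:1803.00926, 2018.
- A. Garcia and H. Stichtenoth. A tower of Artin–Schreier extensions of function fields attaining the Drinfeld–Vladut bound. *Inventiones Mathematicae*, 121, 1995.
- S. Hanneke, Q. Meng, S. Moran, and A. Shaeiri. PAC learning with bandit feedback: Sharp sample complexity in the realizable setting. arXiv:2605.25678, 2026.
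- D. Kleitman and K. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41, 1982.
- T. Van Craenendonck, S. Dumančić, and H. Blockeel. COBRA: A fast and simple method for active clustering with pairwise constraints. *IJCAI*, 2017.
- An explicit and optimal separation of BPP from NP in number-on-forehead communication complexity. arXiv:2612.17397, 2026.

## A PROOFS

### A.1 PROOF OF LEMMA 1

**Small regions exist.** For every $U\in(V^*)^j$ we have $c\subseteq R(v_c,U)$. Let $\sigma_c(j)$ be the least mass of such a set. We claim that
$$\sum_{c:\,\mu(c)\le1/j}\mu(c)\,\sigma_c(j)\le\frac ej.\tag{3}$$
Draw the $j$ entries of $U$ independently, choosing $v_c$ with probability $\mu(c)$. Fix $x$, and let $h_c$ be the total mass of the classes whose prototypes $x$ strictly prefers to $v_c$. Then
$$\mathbb P\big(x\in R(v_c,U)\big)=(1-h_c)^j\le e^{-jh_c}.$$
The intervals $[h_c,h_c+\mu(c))$ are disjoint. When $\mu(c)\le1/j$,
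$$\mu(c)e^{-jh_c}\le e\int_{h_c}^{h_c+\mu(c)}e^{-jh}\,dh.$$
Summing over $c$ and averaging over $x$ proves Eq. (3).

Call $c$ *regular* if $\mu(c)\ge\delta/K$ and $\sigma_c(2^i)\le A2^{-i}$ for every $1\le i\le r$ with $2^i\le1/\mu(c)$. By Eq. (3) and Markov's inequality, the other classes have total mass at most $\delta+re/A=2\delta$.

**The learned regions are small.** Fix a regular class $c$. By minimality and nesting, $\mu(R_i)\le\sigma_c(2^{i'})$ for all $1\le i'\le i$. Take the largest $i'\in\{0,\dots,i\}$ with $2^{i'}\le1/\mu(c)$, using $\mu(R_i)\le1\le A$ if $i'=0$. This gives
$$\mu(R_i)\le A\max\{2^{-i},2\mu(c)\}\le\frac{AK}{\delta2^i}\,\mu(c),\qquad 0\le i\le r.\tag{4}$$
The last step uses $\mu(c)\ge\delta/K$, $2^i\le K$ and $\delta\le1/2$.

**Little of the class is lost.** Condition on the history before round $i$. Consider a level-$i$ region that misses a part of $c\cap R_{i-1}$ of mass more than $\delta\mu(c)/r$. By Eq. (4), all $T$ draws avoid that part with probability at most
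$$\exp\Big(-\frac{T\delta^22^{i-1}}{ArK}\Big)\le\exp\big(-2^{i-1}(3L+\ln(r/\delta))\big).$$
There are at most $e^{(2^i+1)L}\le e^{3\cdot2^{i-1}L}$ level-$i$ regions. Hence the algorithm selects such a region with probability at most $\delta/r$. Over all rounds, $\mu(c\cap R_r)\ge(1-\delta)\mu(c)$ with probability at least $1-\delta$.

On this event, Eq. (4) and $2^r>K/2$ show that $c$ occupies at least a $\delta/(4A)$ fraction of $R_r$. The scan then takes place with probability at least $1-\delta$. Therefore $\mathbb E\,\mu(c\setminus F_c)\le3\delta\mu(c)$. Adding the irregular classes gives the bound $5\delta$.

**Cost of the scans.** For any class $c$, given a nonempty $R_r$, the scan takes place with probability at most $T_0|c\cap R_r|/|R_r|$. Its expected cost is thus at most $T_0|c|$. These bounds sum to $T_0n$. $\square$

### A.2 PROOF OF LEMMA 2

Consider the finite zero-sum game in which one player picks $V\in\mathcal S^{k_0}$ and the other picks $v\in\mathcal S$. The first player pays $\mu\{x:v\succ_xV(x)\}$. Against any distribution of $v$, draw the entries of $V$ independently from that same distribution. For each $x$, symmetry shows that $v$ is strictly best among the $k_0+1$ draws with probability at most $1/(k_0+1)$. The minimax theorem gives the claim. $\square$

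### A.3 PROOF OF THEOREM 1

We first fix $S$ and ignore the abort rule. Let $\mathrm{err}(\Pi)$ be the mass of the samples that are not good for $\Pi$.

**The correct guess.** Fix the random string of Algorithm 1, and let $z^*_j=V^*(s_j)$. For $v\in\mathcal V$, define
$$\Gamma(v)=\{c\text{ regular}: v\succ_xv_c\text{ for some }x\in F_c\}.$$
This set does not depend on the seeds. If a seed lies in a class of $\Gamma(v)$, then $v$ does not survive $z^*$. So a candidate with $|\Gamma(v)|\ge\Lambda$ survives with probability at most
$$\exp(-J\Lambda\delta/K)\le\delta e^{-L}.$$
With probability at least $1-\delta$, every survivor therefore has $|\Gamma(v)|\le\Lambda-1$. Call this event $\mathcal E$.

Every member of $V^*$ survives $z^*$. By Lemma 2,
$$\mathbb E\,\mu\{x:V^*(x)\succ_xV_{z^*}(x)\}\le\frac K{k_0+1}\le\delta.$$
Let $F'=\{x\in F:V_{z^*}(x)\succeq_xV^*(x)\}$. Averaging also over the random string, Lemma 1 gives $\mathbb E\,\mu(S\setminus F')\le6\delta$.

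Suppose $x\in F'$ has class $c$ and $V_{z^*}(x)=v$. Then either $v=v_c$ or $c\in\Gamma(v)$. On $\mathcal E$, the part of $F'$ in any one cell thus meets at most $\Lambda$ classes. A class that violates Eq. (1) in this cell contributes less than a $\delta/\Lambda$ fraction of the cell to $F'$. So on $\mathcal E$ the samples of $F'$ that are not good have mass at most $\delta$. Altogether,
$$\mathbb E\,\mathrm{err}(\Pi_{z^*})\le8\delta.$$

**The selected guess.** All $e^{JL}$ partitions are fixed before the fresh seeds are drawn. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all their empirical errors are within $\delta$ of their true errors. Hence $\mathbb E\,\mathrm{err}(\Pi)\le11\delta$.

**Splitting the cells.** If $x$ is good for $\Pi$, its class occupies at least a $\delta/\Lambda$ fraction of its cell. Then $g_{V^*}(x)=\perp$ with probability at most $(1-\delta/\Lambda)^\ell\le\delta$.

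A tuple $V'$ with $\mu\{g_{V'}\ne g_{V^*}\}>\delta$ agrees with all $M$ evaluations with probability at most $e^{-\delta M}\le\delta e^{-KL}$. A union bound gives $\mathbb E\,\mu\{g_{\hat V}\ne g_{V^*}\}\le2\delta$. Therefore
$$\mathbb E\,\mu\{x:g_{\hat V}(x)=g_{V^*}(x)\ne\perp\}\ge1-14\delta.\tag{5}$$

**From $S$ to $X$.** For each pair attained by a representative, take the first representative $u$ with that pair and list the triple $(V(u),\hat V(u),V^*(u))$. Let $X'$ consist of the $x\in X$ whose triple is listed. Each output cluster meets $X'$ in at most one class, so the purity is at least $|X'|/N$. Moreover, $X'$ contains every sample counted in Eq. (5).

The set $X'$ is specified by $V$, $\hat V$ and a nonempty list of at most $k_0\ell$ triples. It belongs to a family of at most $e^{(k_0+K+3k_0\ell)L}$ sets that does not depend on $S$. By Hoeffding's inequality, with probability at least $1-\delta$, no set in this family has mass in $S$ exceeding its mass in $X$ by more than $\delta$. The expected purity is therefore at least $1-16\delta$.

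By Lemma 1 and Markov's inequality, the algorithm aborts with probability at most $\delta$. This leaves expected purity at least $1-17\delta=1-\varepsilon$.

**Putting Together.** There are at most $k_0\ell+1=\tilde O(K\Upsilon)$ clusters. The number of queries is at most
$$(J+J')(K+rT+T_0)+T_0n/\delta+M\ell=\tilde O(K^2/\Upsilon+K\Upsilon).\qquad\square$$

### A.4 PROOF OF LEMMA 3

Fix the algorithm's randomness. We may assume $5mpQ<b$, since otherwise $\beta\ge1$. In particular, $Q(\rho/Z)^2\le1/4$.

**A stronger oracle.** We reveal more than the answers. The *state* consists of the revealed information:

- the functions $f_c$ for a set of *exposed* indices;
- the labels of a set $B$ of samples;
- a list $\mathcal D$ of pairs, none of which is contained in an unexposed graph.

Let $B_c=\{x\in B:y(x)=c\}$. An unexposed index $c$ is *overloaded* if more than $Z/(8\rho)$ pairs of $\mathcal D$ meet $B_c$. When a query involves distinct samples $x,x'$ that are not both in $B$, we proceed as follows.

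1. Expose every unexposed $c$ with $x,x'\in G_c$, and add the pair to $\mathcal D$.
2. If some index is overloaded, expose it. Otherwise, if some exposed graph contains a sample outside $B$, reveal the label of one such sample. Repeat until neither case applies.

The process *fails* and stops if $|B|$ is about to exceed $b$, or if $|B_c|$ reaches $t-1$ for an unexposed $c$.

In the absence of failure, the state determines each answer. Either both samples are labeled, or no graph contains both and they lie in different classes.

**Conditional laws.** Each revelation is an intersection of events involving one $f_c$ each. For example, $y(x)=c$ says that $x\in G_c$ and $x\notin G_{c'}$ for all $c'<c$. Given the state, an unexposed $f_c$ therefore has its original law conditioned on two events:

- $B_c\subseteq G_c$;
- $G_c$ contains no pair of $\mathcal D$ and no $x\in B$ with $y(x)>c$.

Call a state *clean* if the process has not failed and no index is overloaded. In a clean state, $|B_c|\le t-2$ for each unexposed $c$. By spreadness, given the first event, the second fails with probability at most
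$$b\cdot\frac\rho Z+\frac Z{8\rho}\cdot\frac\rho Z+Q\Big(\frac\rho Z\Big)^2\le\frac12.$$
The three terms account for labeled samples, pairs meeting $B_c$, and the remaining pairs. Consequently, for any set $W$ of one or two samples disjoint from $B_c$,
$$\mathbb P(W\subseteq G_c\mid\text{state})\le2(\rho/Z)^{|W|}.\tag{6}$$
A pair not contained in $B$ meets at most one $B_c$. For such a pair, in a clean state,
$$\sum_{c\text{ unexposed}}\mathbb P(x,x'\in G_c\mid\text{state})\le\frac{2\rho}Z+\frac{2K\rho^2}{Z^2}\le p.\tag{7}$$

**Probability of failure.** Step 1 always starts in a clean state. By Eq. (7), it exposes at most $pQ$ indices in expectation over the whole run.

Each pair meets at most two of the sets $B_c$. So at most $16\rho Q/Z\le4pQ$ indices are exposed through overloading.

Each exposure causes at most $m$ labels to be revealed. By Markov's inequality, the first kind of failure has probability at most $5mpQ/b$.

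Labels are revealed only in clean states, and at most $b$ are revealed. By Eq. (6), each equals a given unexposed $c$ with conditional probability at most $2\rho/Z$. A union bound over $c$ and over sets of $t-1$ revelations bounds the second kind of failure by $K(2\rho b/Z)^{t-1}$. The total failure probability is at most $\beta$.

Now condition on a final state without failure. It determines the output $\Omega$. A sample $x\notin B$ lies in no exposed graph, so Eq. (7) gives
$$\mathbb P(x,x'\text{ share a class}\mid\text{state})\le p\qquad(x\notin B,\ x'\ne x).\tag{8}$$

**Part (a).** Suppose a cluster has $s$ samples outside $B$, and let $j$ be the largest number of them in one class. If $j\ge1$, these samples contain at least $(j-1)^2$ ordered same-class pairs. By Eq. (8) and Jensen's inequality, $\mathbb Ej\le1+s\sqrt p$. Summing over clusters, and adding $|B|\le b$ and the failure probability, proves (a).

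**Part (b).** Put $\nu_0=2/(2+a)\ge2/3$. Let $s_x$ be the size of the cluster of $x$. Let $j_x$ be the number of samples in that cluster that lie in the class of $x$, including $x$. Then
$$\Delta:=2\mathbb I(\Omega;C)-\nu_0\big(\mathbb H(\Omega)+\mathbb H(C)\big)=(2-\nu_0)\mathbb H(C)-\frac1N\sum_x\Big[2\ln\frac{s_x}{j_x}+\nu_0\ln\frac N{s_x}\Big].$$
Every bracket is nonnegative.

For $x\notin B$, set $u_x=j_x/(1+ps_x)$. By Eq. (8), its conditional expectation is at most $1$. Also $s_x/j_x\ge\min\{s_x,1/p\}/(2u_x)$. For every $1\le s\le N$,
$$2\ln\min\{s,1/p\}+\nu_0\ln\frac Ns\ \ge\ \min\Big\{\nu_0\ln N,\ 2\ln\frac1p\Big\}\ \ge\ (2-\nu_0)\ln Z.$$
The last step uses $\nu_0(1+a)=2-\nu_0\le4/3$ and $p\le Z^{-2/3}$. Since $\ln(2u)\le u$, the bracket for $x\notin B$ is at least $(2-\nu_0)\ln Z-2u_x$.

When all samples are covered, $\ln Z\le\mathbb H(C)\le\ln K$. Hence
$$\Delta\le2\ln\frac KZ+\frac{2b}N\ln Z+\frac2N\sum_{x\notin B}u_x,\qquad(\mathrm{NMI}-\nu_0)^+\le\frac{\Delta^+}{\ln Z}.$$
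Take expectations, and add $\beta+N^{-2}$ for failure and incomplete coverage. This proves (b). $\square$

### A.5 PROOFS OF THEOREMS 2 AND 3

For large $K$, Bertrand's postulate gives a prime $Z$ between $K/(12\ln K)$ and $K/(6\ln K)$. For $2\le m\le Z$, choose $\Xi\subseteq\mathbb F_Z$ of size $m$. Let $f$ be a uniform polynomial over $\mathbb F_Z$ of degree less than $t=\lceil\log_2K\rceil+1$. It is $(t,1)$-spread, and $K\ge3Z\ln N$.

In Eq. (2), let $\alpha$ be the indicator of the graph. Then $L\le t\ln Z+\ln K\le2\ln^2K$, and each class has mass at most $1/Z$. So the instance is standard whenever all samples are covered. On other instances we stop the algorithm if it would violate its query or cluster bound, and return one cluster.

With $b=Z/8$, the quantities in Lemma 3 satisfy
$$p=O\Big(\frac{\ln^2K}K\Big),\qquad\beta=O\Big(\frac{mQ\ln^3K}{K^2}\Big)+\frac1K.\tag{9}$$

*Proof of Theorem 2.* Take $m=\lceil100\Upsilon\ln K\rceil$. For large $K$ we have $m\le Z$ and $N\ge8K\Upsilon$. If $Q\le c_0K^2/(\Upsilon\ln^4K)$ for a small enough constant $c_0$, Eq. (9) gives $\beta\le1/8$. Lemma 3(a) then bounds the expected purity by $1/4+o(1)$. The instance is standard with probability $1-o(1)$, so some standard instance has expected purity below $1/2$. $\square$

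*Proof of Theorem 3.* For the lower bound, fix $a$ with $2/\nu-2<a<1$ and take $m=\lceil Z^a\rceil$. If $Q\le K^{2-a}/\ln^4K$, Eq. (9) and Lemma 3(b) give
$$\mathbb E\,\mathrm{NMI}\le\frac2{2+a}+o(1).$$
The same bound holds conditionally on the instance being standard, and $2/(2+a)<\nu$. Letting $a$ decrease to $2/\nu-2$ proves the lower bound.

For the upper bound, fix $0<a<2/\nu-2\le1/2$. Apply Theorem 1 with $\Upsilon=K^a$ and $\varepsilon=1/\ln K$. It uses $K^{2-a+o(1)}$ queries and gives $\mathbb H(\Omega)\le(1+a+o(1))\ln K$.

On a standard instance, $\mathbb H(C)=(1-o(1))\ln K$. Fano's inequality gives
$$\mathbb H(C\mid\Omega)\le\ln2+(1-\mathrm{Pur}(\Omega))\ln K,$$
whose expectation is $O(1)$. Therefore $\mathbb E\,\mathrm{NMI}\ge2/(2+a)-o(1)$, which exceeds $\nu$ for large $K$. Letting $a$ increase to $2/\nu-2$ completes the proof. $\square$

### A.6 PROOF OF THEOREM 4

We use two facts about algebraic function fields.

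- For every square prime power $q$, there are function fields over $\mathbb F_q$ with genus $g\to\infty$ and $(\sqrt q-1-o(1))g$ rational places (Garcia & Stichtenoth, 1995).
- Fix a rational place $P$. Let $\mathcal L(j)$ be the space of functions with no pole other than one of order at most $j$ at $P$. By Riemann–Roch, $\dim\mathcal L(j)=j+1-g$ for $j\ge2g-1$. A nonzero member of $\mathcal L(j)$ has at most $j$ zeros.

**Parameters.** Put $\delta=\zeta/7$ and $t=\lceil2/\delta\rceil+1$. Choose positive integers $\kappa<\lambda$ with $\lambda\ge2t/\delta$ such that $a=\kappa/\lambda$ satisfies
$$2/\nu-2<a\le2/\nu-2+\delta.$$
Fix $q$ with $\sqrt q-1>2(\lambda+1)$. These constants do not depend on $g$.

Set $D=\lambda(g+1)+g-1$. For large $g$, there are $2D$ rational places $P_1,\dots,P_{2D}$ distinct from $P$. Let $\Xi=\mathcal L(2g)^\kappa$ and $Y=\mathcal L(D)$. Then $Z=q^{\lambda(g+1)}$ and $m=Z^a$. Take $K=\lceil3Z\ln N\rceil$.

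**The random function.** Using multi-indices $\mathbf i\in\mathbb N^\kappa$, let
$$f(\xi)=\sum_{|\mathbf i|<t}u_{\mathbf i}\,\xi^{\mathbf i},$$
where the coefficients $u_{\mathbf i}\in\mathcal L(D-2g|\mathbf i|)$ are independent and uniform. The constant term makes each $f(\xi)$ uniform on $Y$.

Let $\xi_1,\dots,\xi_j$ differ from $\xi$, where $j<t$. For each of these points, choose a coordinate in which it differs from $\xi$. Take the monic linear polynomial in that coordinate that vanishes at the point, and let $h$ be the product of these $j$ factors. Then $h$ vanishes at $\xi_1,\dots,\xi_j$, while $h(\xi)\ne0$.

For every $u\in\mathcal L(D-2gt)$, the coefficients of $uh$ lie in the permitted spaces. Adding $uh$ to $f$ preserves its law and its values at $\xi_1,\dots,\xi_j$, and shifts $f(\xi)$ by $uh(\xi)$. There are $Zq^{-2gt}$ distinct shifts. Hence $f$ is $(t,\rho)$-spread with $\rho=q^{2gt}\le Z^\delta$.

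**The embedding.** Use coordinates indexed by $\{1,\dots,2D\}\times\mathbb F_q^{\kappa+1}$.

Represent a sample $x=(\xi,y)$ by the unit vector whose entries equal $(2D)^{-1/2}$ at the positions $(i,\xi(P_i),y(P_i))$ and vanish elsewhere.

Let $f^{(i)}$ be the polynomial over $\mathbb F_q$ obtained by evaluating the coefficients of $f$ at $P_i$. Let $\psi(f)$ be the unit vector whose entries equal $(2Dq^\kappa)^{-1/2}$ at the positions $(i,z,f^{(i)}(z))$, for $z\in\mathbb F_q^\kappa$, and vanish elsewhere. Then
$$\langle x,\psi(f)\rangle=q^{-\kappa/2}\alpha(x,f),$$
where $\alpha(x,f)$ is the fraction of the places $P_i$ at which $y-f(\xi)$ vanishes. This fraction is $1$ on the graph of $f$. Elsewhere it is at most $1/2$, because $y-f(\xi)$ is a nonzero member of $\mathcal L(D)$.

Append a zero coordinate to each sample, and represent $(f,c)$ by $\big(\tau_c\psi(f),\sqrt{1-\tau_c^2}\big)$. These unit vectors realize the ranking of Eq. (2) in dimension $O(g)=O(\log K)$. Also $L=O(\log K)$ and $1/Z\le12\ln K/K$. So for large $g$ the instance is standard whenever all samples are covered.

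**The margin.** Extend $f_1,f_2,\dots$ to an infinite independent sequence. For a fixed sample $x$, let $c_1<c_2$ index the first two graphs containing it. Both $c_1$ and $c_2-c_1$ are geometric with parameter $1/Z$. Except with probability $2\eta/5+o(1)$,
$$c_1\le Z\ln(5/\eta)\le K\qquad\text{and}\qquad c_2-c_1>\eta Z/5.$$
In that case
$$\tau_{c_1}-\tau_{c_2}\ge\frac14\cdot\frac\eta5\big(1-e^{-\eta/5}\big)\ge\frac{\eta^2}{200}.$$
Graphs not containing $x$ have score at most $1/2\le\tau_{c_1}-1/4$. Thus $x$ has margin $\gamma=q^{-\kappa/2}\eta^2/200$, which does not depend on $K$.

By Markov's inequality, for large $g$ the instance satisfies all the conditions of Theorem 4 with probability at least $1/2$.

**Putting Together.** Apply Lemma 3(b) with $b=Z^{1-\delta}/(8\rho)$, stopping the algorithm at its budget on every instance. For large $g$, we have $p\le Z^{-1+2\delta+o(1)}\le Z^{-2/3}$. Moreover,
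$$\beta\le Q\,Z^{a-2+4\delta+o(1)}+KZ^{-2},$$
which tends to zero if $Q\le K^{2-a-5\delta}$. Then $\mathbb E(\mathrm{NMI}-2/(2+a))^+\to0$. This remains true after conditioning on an event of probability at least $1/2$.

Since $2/(2+a)<\nu$, some instance satisfying the conditions of the theorem has expected NMI below $\nu$. Finally, $2-a-5\delta\ge4-2/\nu-\zeta$. $\square$
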